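# The Price of Not Knowing the Smoothness in Optimistic Optimization of a Deterministic Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an algorithm that does not know the smoothness of a function can follow the DOO algorithm of Munos (2011), which does. Our benchmark is the actual loss of DOO when it may overestimate the cell diameters by a factor $A$. We work on the dyadic partition of a cube, with exponentially small diameters.

For locally smooth functions on which DOO has loss $O(n^{-1/d_0})$ (exponentially small if $d_0=0$), the optimal exponent without this knowledge is $1/\min(d_{\rm grid},d_0+d_A)$. Here $1/d_{\rm grid}$ is the exponent of a uniform grid and $d_A>0$ is an explicit entropy. A parameter-free algorithm attains this exponent. In particular, DOO can converge exponentially fast on a class where no uninformed algorithm improves on the exponent of the grid.

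For globally smooth functions and $A>4$, SOO matches $N$ steps of DOO with $O(N^2)$ evaluations. On those functions with diameters $O(2^{-h})$ at depth $h$ for which DOO converges exponentially fast, the minimax loss is $e^{-\Theta(\sqrt n)}$. SOO attains this rate and SequOOL does not.

## 1 Introduction

We want to maximize a function $f:\mathcal X\to\mathbb R$ from $n$ noiseless evaluations. An algorithm chooses its points sequentially, possibly at random, returns a state $x(n)$, and suffers the loss

$$r_n=\sup_{x\in\mathcal X}f(x)-f(x(n)).$$

Munos [Mun11] analyzed two tree searches for this problem. DOO uses the diameters $\delta(h)$ of the cells of depth $h$, measured in a semi-metric under which $f$ is smooth around a maximizer. SOO does not use them. The loss bounds of the two algorithms are close, and the conclusion drawn there is that SOO nearly matches an optimally fitted DOO.

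Later work narrowed the remaining gap. When the near-optimality dimension is zero, the bound is $e^{-\Omega(n)}$ for DOO and $e^{-\Omega(\sqrt n)}$ for SOO. SequOOL [BGV19] achieves $e^{-\Omega(n/\log n)}$, and [FGV20] point out variants that achieve $e^{-\Omega(n)}$. On the side of lower bounds, those of [FGV20] apply even when the smoothness is known, those of [BCG21, Zha26] concern algorithms that certify their error, and the impossibility of adaptation in [LC18] concerns cumulative regret under noise.

These works compare DOO with its competitors through bounds that count all the near-optimal cells. DOO may visit far fewer. We therefore compare with the loss of DOO itself, and we only credit DOO with what it achieves for *every* nonincreasing input between $\delta$ and $A\delta$. Our contributions follow. The lower bounds are for the dyadic partition of $[0,1]^D$, and hold for randomized algorithms that may evaluate any point.

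1. **Under local smoothness, not knowing $\delta$ changes the exponent.** We compute the optimal exponent for every $A$ and give an algorithm that attains it (Theorems 1 and 2). For example, on $[0,1]$ there is a class of Lipschitz functions on which DOO converges exponentially fast with diameters known up to a factor 10, while no uninformed algorithm guarantees $O(n^{-1.01})$.
2. **Under global smoothness and for $A>4$, the price is exactly quadratic** in the number of evaluations (Theorems 3 and 4). Against this benchmark, the $\sqrt n$ in the rate of SOO cannot be removed.

## 2 Assumptions and benchmark

We use the setting of [Mun11]. The space is partitioned by a $K$-ary tree, $K\ge2$. Node $(h,i)$ has a cell $X_{h,i}$ and a center $x_{h,i}\in X_{h,i}$. We write $f^*=\sup f$ and $\Delta=f^*-f$. A *problem* is a triple $(f,\ell,\delta)$, with $\delta$ a positive nonincreasing sequence, that satisfies the following.

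**Assumption 1** (Semi-metric). *The function $\ell:\mathcal X^2\to\mathbb R^+$ is symmetric and vanishes exactly on the diagonal.*

**Assumption 2** (Local smoothness). *Some maximizer $x^*$ satisfies $\Delta(x)\le\ell(x,x^*)$ for all $x$.*

**Assumption 3** (Diameters). *We have $\ell(x_{h,i},x)\le\delta(h)$ whenever $x\in X_{h,i}$.*

**Assumption 4** (Shape). *For some $\nu>0$, each $X_{h,i}$ contains the $\ell$-ball of radius $\nu\delta(h)$ around $x_{h,i}$.*

Given a sequence $\sigma$, the algorithm DOO$(\sigma)$ repeatedly selects a leaf with the largest b-value $f(x_{h,i})+\sigma(h)$ and expands it, that is, evaluates its $K$ children. It returns the best center seen. If $\sigma\ge\delta$, the leaf containing $x^*$ has b-value at least $f^*$. As in [Mun11], every selected node therefore satisfies

$$\Delta(x_{h,i})\le\sigma(h).\tag{1}$$

**Definition 1.** *For $A\ge1$, let $\rho_N(A)$ be the supremum of the loss of DOO$(\sigma)$ after $N$ expansions, over all nonincreasing $\sigma$ with $\delta\le\sigma\le A\delta$ and all ways of breaking ties. Fix $\gamma\in(0,1)$. For $d_0\ge0$ and $C\ge1$, the class $\mathcal F(A,d_0,C)$ consists of the problems such that $\delta(h)\le C\gamma^h$ for all $h$ and, for all $N\ge1$,*

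$$\rho_N(A)\le CN^{-1/d_0}\ \text{ if }d_0>0,\qquad \rho_N(A)\le Ce^{-N/C}\ \text{ if }d_0=0.$$

In our lower bounds the algorithm may know the class and the budget, but it learns about the problem only by evaluating $f$.

The *dyadic case* is $\mathcal X=[0,1]^D$ with dyadic cubes and their midpoints, so $K=2^D$. There we write $\gamma=2^{-\alpha}$ and use the maximum norm. We call $\ell$ *radial* if $\ell(x,y)=\omega(\|x-y\|)$ with $\omega$ nondecreasing.

Call a node *reachable* if it and all its ancestors satisfy $\Delta(x_{h,i})\le A\delta(h)$.

**Lemma 1.** *Suppose that, for all $h$, we have $\delta(h)\le C'\gamma^h$ and at most $C'\sum_{k<h}\gamma^{-d_0k}$ reachable nodes have depth less than $h$. Then the problem is in $\mathcal F(A,d_0,C)$, where $C$ depends only on $C',A,\gamma,d_0$.*

*Proof.* By (1), DOO only expands reachable nodes. If $N>C'\sum_{k<h}\gamma^{-d_0k}$, it has expanded a node of depth $h$, so its loss is at most $AC'\gamma^h$. Take the largest such $h$. □

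The next lemma is the classical hidden-peak argument (see e.g. [NY83]).

**Lemma 2.** *Let $f_0$ be a function and $P_1,\dots,P_T$ disjoint sets. Let $(t,f)$ be random, with $t$ uniform in $\{1,\dots,T\}$, and suppose that $f=f_0$ and $\Delta\ge\eta$ outside $P_t$. Then any algorithm has $\mathbb P(r_n<\eta)\le(n+1)/T$.*

*Proof.* Fix the random seed and run the algorithm on $f_0$. Its $n$ queries and its output meet at most $n+1$ of the sets. If they miss $P_t$, the run on $f$ is identical and has loss at least $\eta$. □

## 3 When the function is locally smooth

Let $\psi(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. This function is increasing and homogeneous of degree one, and Stirling's formula gives

$$\log\tbinom{H+B}{B}=\psi(H,B)+O(\log(H+B)).\tag{2}$$

We define

$$d_{\rm grid}=\frac{\log K}{\log(1/\gamma)},\qquad d_A=\psi\Big(\frac1{\log(1/\gamma)},\frac1{\log A}\Big),\qquad d^*=\min(d_{\rm grid},\,d_0+d_A),$$

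with $d_A=\infty$ for $A=1$.

### 3.1 The StairDOO algorithm

A *staircase* of type $(a,u,H,B)$, where $a>1$ is rational and $u,H,B\ge0$ are integers, is a sequence $\sigma(h)=a^{u-k_h}$, $0\le h\le H$, with integers $0\le k_0\le\dots\le k_H\le B$. Fix a probability distribution $\pi$ that charges every pair $(a,u)$. The weights

$$p(\sigma)=\frac{\pi(a,u)}{(H+1)(H+2)(B+1)(B+2)\binom{H+B+1}{B}}$$

sum to one over all types and staircases.

> Spend $\lfloor n/2\rfloor$ evaluations on the centers, in breadth-first order.
>
> **For** each staircase $\sigma$ with $np(\sigma)\ge2$, run DOO$(\sigma)$ with at most $np(\sigma)/2$ evaluations. Stop the run if it selects a node of depth $H$.
>
> **Return** the best point evaluated.

Figure 1: The StairDOO algorithm.

Running copies of a base algorithm over a grid of smoothness parameters is the idea of POO [GVM15], and is discussed for DOO in [BGV19]. The weighting follows Levin's universal search [Lev73]. Here the number of copies needed is a power of $n$, and Theorem 2 shows that this cost is unavoidable.

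### 3.2 Analysis of StairDOO

**Theorem 1.** *For any partition, any $A,d_0,C,\gamma$ and any $d>d^*$, StairDOO has loss $O(n^{-1/d})$ uniformly over $\mathcal F(A,d_0,C)$.*

*Proof.* Evaluating all centers down to depth $h$ costs at most $2K^h$ evaluations and gives loss at most $\delta(h)$. This settles the case $d>d_{\rm grid}$.

Suppose now that $d>d_0+d_A$, so that $A>1$. Choose a rational $a\in(1,A]$ with $d_0+d_a<d$, and $u$ with $a^u\ge C$. Let $\bar\delta$ be $\delta$ rounded up to integer powers of $a$. It is nonincreasing and lies between $\delta$ and $A\delta$.

For $\varepsilon=a^{u-B}$, let $H$ be the first depth with $\bar\delta(H)\le\varepsilon$. Then $H\le\lceil B\log a/\log(1/\gamma)\rceil$. The sequence $\sigma=\max(\bar\delta,\varepsilon)$ on $\{0,\dots,H\}$ is a staircase of type $(a,u,H,B)$. By (2), $1/p(\sigma)\le\varepsilon^{-d_a-o(1)}$ as $B\to\infty$.

If DOO$(\sigma)$ selects a node of depth $H$, its loss is at most $\varepsilon$ by (1). Until then its choices are also legal for DOO$(\bar\delta)$, since passing from $\sigma$ to $\bar\delta$ only lowers b-values at depth $H$. By Definition 1, it reaches loss $\varepsilon$ within $\varepsilon^{-d_0-o(1)}$ expansions in either case. For large $B$, a budget $n\ge\varepsilon^{-d}$ is therefore sufficient. Consecutive values of $\varepsilon$ differ by the factor $a$, and the claim follows. □

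### 3.3 A matching lower bound

Put $\theta=\min\{1,\log(1/\gamma)/\log A\}$, with $\theta=1$ for $A=1$, and

$$d_{\rm rad}=\frac{\log K+\theta\log(1-1/K)}{\log(1/\gamma)}.$$

**Theorem 2.** *Consider the dyadic case, with $A\ge1$, $d_0\ge0$ and $0<d<d^*$. There are constants $C,c_0>0$ such that, for every algorithm:*

- *for every $n$, some problem in $\mathcal F(A,d_0,C)$ has $\mathbb E\,r_n\ge c_0n^{-1/d}$;*
- *some fixed problem in $\mathcal F(A,d_0,C)$ has, almost surely, $r_n\ge n^{-1/d}$ for infinitely many $n$.*

*The functions are continuous, and uniformly Lipschitz if $\alpha\ge1$. If also $d<d_{\rm rad}$, the semi-metrics can be taken radial.*

We hide the maximizer in a Cantor set and lower $f$ at certain centers, called gates. The depths of these dips form a lock on each branch, and the sequence $\delta$ is the key. We first reduce the assumptions to a condition on $\Delta$.

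**Lemma 3.** *Let $\delta$ be nonincreasing with $c_1\gamma^h\le\delta(h)\le c_2\gamma^h$, where $c_1>0$. Let $x^*$ be a maximizer that is not a center.*

*(a) If $\Delta(x_{h,i})\le\delta(h)$ whenever $x^*\in X_{h,i}$, then Assumptions 1–4 hold for some $\ell$.*

*(b) If $\Delta(x)\le\delta(h)$ whenever $\|x-x^*\|\le2^{-h-1}$, then they hold for a radial $\ell$.*

*Proof.* For (a), take $\ell(x,y)=\max\{c_1\|x-y\|^\alpha,\ \Delta(x)\mathbf 1_{y=x^*},\ \Delta(y)\mathbf 1_{x=x^*}\}$. For (b), take $\omega(r)=\max\{c_1r^\alpha,\ \sup_{\|x-x^*\|\le r}\Delta(x)\}$, which is finite for the bounded functions we use. Assumptions 1–3 follow because cells of depth $h$ have radius $2^{-h-1}$. Since $\ell(x,y)\ge c_1\|x-y\|^\alpha$, Assumption 4 holds with $\nu=\gamma^2c_1/c_2$. □

**Boxes and gates.** Fix $m\ge2$, and put $M=m+3$ and $w_j=2^{-jM}$. A *box of generation $j$* will be a closed dyadic cube of side $w_j$. The only box of generation 0 is $\mathcal X$.

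The *slots* of a box are its $K^{m+1}$ descendants of relative depth $m+1$. In every box we select $R$ slots. In each of them we place a child box, at position $[\frac14,\frac12]^D$ in the coordinates of the slot. Let $E$ be the set of points that lie in a box of every generation. By construction,

$$\text{a point at distance}<w_j\text{ from a box of generation }j\ge1\text{ is interior to the slot of that box.}\tag{3}$$

Thus distinct boxes of generation $j$ are at distance at least $2w_j$. A point of $E$ is at distance at least $w_{j+1}$ from the boundary of its box of generation $j$, so it is not a center.

Each box $Q$ of generation $j$ is given a set $\Gamma(Q)\subseteq\{0,\dots,m-1\}$ and numbers $g_Q(k)>0$ for $k\in\Gamma(Q)$. Its *gates* are the centers of its descendants of relative depth $k\in\Gamma(Q)$. Such a gate $z$ carries the *dip* $g_Q(k)(1-\|x-z\|/w_{j+1})_+$. Let $G$ be the sum of all dips. For a constant $\tau>0$, put

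$$F(x)=\max\{G(x),\ \tau\,{\rm dist}(x,E)^\alpha\}.$$

A slot of $Q$ is *clear* if, for each $k\in\Gamma(Q)$, it is not contained in the concentric cube of half the side of its ancestor of relative depth $k$. Each $k$ excludes one of the $K$ choices at relative depth $k+2$. So $Q$ has $K^{m+1}(1-1/K)^{|\Gamma(Q)|}$ clear slots.

For $x^*\in E$, let $Q_j$ denote its box of generation $j$.

**Lemma 4.** *(i) No two dips are positive at the same point, and $G=0$ on $E$. At a center of relative depth $k<M$ in a box $Q$, the function $G$ equals $g_Q(k)$ if $k\in\Gamma(Q)$ and $0$ otherwise.*

*(ii) Suppose all selected slots are clear. Let $\|x-x^*\|\le2^{-h-1}$, and suppose a dip of a box $Q$ of generation $j$, with gate at relative depth $k$, is positive at $x$. Then $h\le jM+k$ if $Q=Q_j$, and $h\le jM-2$ otherwise.*

*(iii) Let $C_1>0$ and $C_2=2M+\log_2(C_1+1)$. For each $h\ge C_2$ there is $j$ with $M\le h-jM\le C_2$ such that every cell of depth $h$ whose center is within $C_12^{-h}$ of $E$ lies in a box of generation $j$.*

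*Proof.* (i) The gates of a box $Q$ of generation $j$ are interior to $Q$ and lie on the lattice $8w_{j+1}\mathbb Z^D$, so they are vertices of slots. The open balls of radius $w_{j+1}$ around them are disjoint, interior to $Q$, and miss the child boxes by (3). A center of relative depth less than $M$ lies on $w_{j+1}\mathbb Z^D$. So it is neither interior to a child box nor in the ball of another gate of $Q$.

(ii) Let $z$ be the gate and $h'=jM+k$. If $Q=Q_j$, then (3) and clearness give $\|x^*-z\|\ge2^{-h'-2}+w_{j+1}$. Hence $\|x-x^*\|>2^{-h'-2}$ and $h\le h'$. If $Q\ne Q_j$, then $\|x-x^*\|\ge2w_j$.

(iii) Take the largest $j$ with $w_{j+1}>(C_1+1)2^{-h}$. The whole cell is at distance less than $w_{j+1}$ from a point of $E$, so it lies in that point's box of generation $j$. □

*Proof of Theorem 2.* **The locks.** Fix $a>A$ and let $B=\lfloor m\log(1/\gamma)/\log a\rfloor$. Among the integer words $0\le s_0\le\dots\le s_{m-1}\le B$, let $\mathcal C$ be a largest set of words with a common sum. Then $|\mathcal C|\ge\binom{m+B}{B}/(mB+1)$.

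Call $k$ a *corner* of $s$ if $k=m-1$ or $s_k<s_{k+1}$. A word has at most $\min(m,B+1)\le\theta m+1$ corners. For distinct $s,s'\in\mathcal C$,

$$s'_k<s_k\ \text{ for some corner }k\text{ of }s'.\tag{4}$$

Indeed, the sums are equal, so the inequality holds at some index. It still holds at the last index where $s'$ takes the same value.

Let $V=K^{m+1}$. For the radial statement we select only clear slots, and take $V=K^{m+1}(1-1/K)^{\min(m,B+1)}$ instead. Put

$$L=\min(|\mathcal C|,V),\qquad W=\min(\lfloor\gamma^{-d_0M}\rfloor,\lfloor V/L\rfloor),\qquad R=LW.$$

Then $\frac12\min(V,|\mathcal C|\gamma^{-d_0M})\le R\le V$. By (2), we may fix $a$ close to $A$, and then $m$ large, so that $R=\gamma^{-Md'}$ with $d'>d$.

Choose $L$ words of $\mathcal C$ as labels and label the root with any of them. In each box, give each label to $W$ children. If a box $Q$ of generation $j$ has label $s$, let $\Gamma(Q)$ be the set of corners of $s$ and $g_Q(k)=\gamma^{jM}a^{-s_k}$.

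**The problems.** Put $\beta=\sqrt{a/A}$, $\Lambda=1+\gamma^{-M}/(1-\gamma^M)$ and $\tau=(\beta-1)\gamma^m/\Lambda$. For $x^*\in E$ and a set $\mathcal J$ of positive integers, define

$$f(x)=-F(x)+\tau\sum_{j\in\mathcal J}\big(\gamma^{jM}-{\rm dist}(x,Q_j)^\alpha\big)_+ .$$

This function is continuous and is maximized at $x^*$. If $\alpha\ge1$ it is uniformly Lipschitz: the dips have slope at most $2^M$, and the terms of the sum have slope at most $\alpha$ and vary on disjoint regions. We have

$$\Delta(x)=F(x)+\tau\sum_{j\in\mathcal J}\min\{\gamma^{jM},{\rm dist}(x,Q_j)^\alpha\}.$$

Term $j$ is nonzero only if $\|x-x^*\|\ge w_{j+1}$. Summing a geometric series gives

$$F(x)\le\Delta(x)\le G(x)+\tau\Lambda\|x-x^*\|^\alpha.\tag{5}$$

With $s$ the label of $Q_j$, define $g(jM+k)=\gamma^{jM}a^{-s_k}$ for $k<m$, and $g(jM+k)=\gamma^{jM+m}$ for $m\le k<M$. Since $a^{-B}\ge\gamma^m$, the sequence $g$ is nonincreasing and $\gamma^m\le g(h)/\gamma^h\le\gamma^{-M}$. We set $\delta=\beta g$.

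If $\|x-x^*\|\le2^{-h-1}$, the last term of (5) is at most $(\beta-1)g(h)$. If $x$ is the center of the depth-$h$ cell containing $x^*$, then $G(x)\le g(h)$ by Lemma 4(i). With clear slots, Lemma 4(ii) gives $G(x)\le g(h)$ for every $x$ within $2^{-h-1}$ of $x^*$. Lemma 3 now provides $\ell$ in both cases.

**DOO is fast.** Consider a reachable node of depth $h$. By (5), its center is within $C_12^{-h}$ of $E$, where $C_1=(A\beta\gamma^{-M}/\tau)^{1/\alpha}$. If $h\ge C_2$, its cell lies in a box of generation $j$ as in Lemma 4(iii).

Suppose that, for some $i\le j$, its box of generation $i$ has a label $s'$ different from the label $s$ of $Q_i$. Take $k$ from (4). The center of its ancestor of depth $iM+k$ is a gate, where

$$\Delta\ge\gamma^{iM}a^{-s'_k}\ge a\,g(iM+k)>A\,\delta(iM+k).$$

This contradicts reachability. So all these labels agree with those of $Q_0,\dots,Q_j$, which leaves $W^j$ boxes. At most $K^{C_2}W^j\le K^{C_2}\gamma^{-d_0h}$ nodes of depth $h$ are therefore reachable, and the last bound is trivial for $h<C_2$. By Lemma 1, the problem is in $\mathcal F(A,d_0,C)$, with $C$ independent of $x^*$ and $\mathcal J$.

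**Uninformed algorithms are slow.** Draw $x^*$ by choosing a uniform child at every generation. Let $j\in\mathcal J$, and let $j'$ be the preceding element of $\mathcal J$, or $0$ if there is none.

Condition on $Q_{j'}$. Then $Q_j$ is uniform among $R^{j-j'}$ boxes. Outside the interior of its slot, $f$ equals a fixed function, because $F$ does not depend on $x^*$. There we also have $\Delta\ge\tau\gamma^{jM}=\tau R^{-j/d'}$. By Lemma 2,

$$\mathbb P\big(r_n<\tau R^{-j/d'}\big)\le(n+1)R^{j'-j}.\tag{6}$$

For the first claim, take $\mathcal J=\{j\}$ with $j$ the least integer such that $R^j\ge2(n+1)$. The expected loss, averaged over $x^*$, is at least $\frac\tau2(4Rn)^{-1/d'}$.

For the second, take $\mathcal J=\{i!:i\ge1\}$ and $n_i=\lfloor R^{i!-(i-1)!}/i^2\rfloor$. The probabilities (6) are summable. So almost surely, for all large $i$,

$$r_{n_i}\ge\tau R^{-i!/d'}=n_i^{-1/d'-o(1)}\ge n_i^{-1/d}.$$

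By Fubini's theorem, this holds almost surely for some fixed $x^*$. □

These diameters are geometric only up to constant factors. When $A=1$, a single unknown scalar is already enough to force the exponent of the grid.

**Proposition 1.** *In the dyadic case, let $A=1$, $d_0=0$ and $0<d<d_{\rm grid}$. The first claim of Theorem 2 holds with radial semi-metrics and $\delta(h)=c\gamma^h$, where only $c\in[1,2]$ depends on the problem.*

*Proof.* Take $m$ so large that $R=K^{m+1}(1-1/K)^2>\gamma^{-Md}$, and let $J$ be the least integer with $R^J\ge2(n+1)$. Let $\Gamma(Q)=\{0,1\}$ in generations $1,\dots,J-1$, with no gates in other generations. Select $R$ clear slots in each box and number them $0,\dots,R-1$.

Put $\tau=1/3$, $\eta_0=\tau\gamma^{JM}$ and $\mu_l=\gamma^{lM}(1+\gamma)/2$. For a small $\xi>0$ and a point $x^*\in E$ with address $(i_1,i_2,\dots)$, set

$$c=1+\sum_{l<J}i_l\xi^l,\qquad\eta=\eta_0+\sum_{l<J}i_l\xi^l\mu_l,\qquad f(x)=-F(x)+\eta\big(1-\gamma^{-JM}\|x-x^*\|^\alpha\big)_+.$$

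Let $e_j=\xi^j\gamma^{jM}(1-\gamma)/2$. For the box $Q$ with address $(i'_1,\dots,i'_j)$, and for $h=jM+k$ with $k\in\{0,1\}$, set

$$g_Q(k)=\gamma^h-\eta_0+\sum_{l\le j}i'_l\xi^l(\gamma^h-\mu_l)-e_j/2.$$

Choose $\xi$ so small that, for all addresses and all such $j,k$,

$$c\le2,\quad\eta\le2\eta_0,\quad0<g_Q(k)\le\gamma^{h-1}-\eta,\quad\Big|\sum_{j<l<J}i_l\xi^l(\gamma^h-\mu_l)\Big|<e_j/2.$$

Since $\xi^j(\gamma^h-\mu_j)=(-1)^ke_j$, every child $Q$ of $Q_{j-1}$ satisfies

$$g_Q(k)+\eta-c\gamma^h=(-1)^k(i'_j-i_j)e_j-\zeta\quad\text{for some }0<\zeta<e_j.\tag{7}$$

This is negative for both values of $k$ if $Q=Q_j$, and positive for one of them otherwise.

Let $\|x-x^*\|\le2^{-h-1}$, now for any $h$. If $F(x)=\tau\,{\rm dist}(x,E)^\alpha$, then $\Delta(x)\le3\tau\|x-x^*\|^\alpha\le\gamma^h$. Otherwise some dip is positive at $x$, and $\Delta(x)\le g_Q(k)+\eta\le c\gamma^h$ by Lemma 4(ii), (7) and the choice of $\xi$. So Lemma 3(b) applies.

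At a gate we have $\Delta\ge g_Q(k)+\eta$, because gates are at distance at least $w_J$ from $x^*$. Take a reachable node of depth $h\ge C_2$, and take $j$ from Lemma 4(iii) with $C_1=(2/\tau)^{1/\alpha}$. By (7), its cell lies in $Q_{\min(j,J-1)}$. If $j<J$, this leaves at most $K^{C_2}$ cells. If $j\ge J$, we use $\Delta(x)\ge\tau\gamma^M\|x-x^*\|^\alpha$ on $Q_{J-1}$, which puts its center within $O(2^{-h})$ of $x^*$. So each depth has $O(1)$ reachable nodes, uniformly in $J$, and Lemma 1 applies.

Finally, $f=-F$ and $\Delta\ge\eta_0$ outside the interior of the slot of $Q_J$. For a uniform address, Lemma 2 gives an expected loss of at least $\eta_0/2\ge\frac\tau2(4Rn)^{-1/d}$. □

**Remark 1.** Proposition 1 stores the address of $x^*$ in the digits of $c$, so DOO needs $c$ to very high precision. This is why Definition 1 includes the tolerance $A$. Theorem 2 shows that the gap in exponent survives every finite tolerance, as long as $d_0<d_{\rm grid}$.

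### 3.4 Examples

**Example 1:** Take $\alpha=1$ and $d_0=0$, so that DOO converges exponentially fast. For $A=2$ we get $d_A=2$. On the square, the optimal exponent is then $1/2$, that of the grid. On the interval, $d_A\approx1.015$ for $A=10$, and the exponent of the grid is again optimal.

As $A\to\infty$, we have $d_A\sim\log\log A/\log A$ and $d_{\rm rad}\to d_{\rm grid}$. So for any $d_0<d_{\rm grid}$ and $A$ large, the exponent $1/(d_0+d_A)$ is exact for radial semi-metrics too.

**Example 2:** With a budget of $n$ expansions, SequOOL expands the root. Then, for $h=1,2,\dots$, it expands the $\lfloor\bar h/h\rfloor$ best available nodes of depth $h$, where $\bar h=\lfloor n/\sum_{t\le n}t^{-1}\rfloor$.

Let $D=\alpha=1$, $k=\lceil\log_2n\rceil+1$ and $\varepsilon=2^{-k-3}$. Set $f(x)=-x$ on $[0,\frac12]$, $f(\frac34)=-A$, and $f=-\varepsilon$ elsewhere. Take $\omega(r)=r$ for $r\le\frac12$, $\omega(r)=A$ beyond, and $\delta(h)=2^{-h-1}$. No node of the right half is reachable, so the problem is in $\mathcal F(A,0,C)$ with $C$ independent of $n$.

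For large $n$, SequOOL expands both halves. At depths $2,\dots,k$ it prefers every right node to every left node. Since $2^{k-1}\ge n$, the right nodes fill the quota at one of these depths, and the left half is abandoned. The loss is $\varepsilon\ge1/(32n)$. For $A\ge11$ we have $d_A<1$, so StairDOO is polynomially faster than SequOOL on this class.

### 3.5 Comparison with previous works

Our results do not contradict the theorems of [Mun11, BGV19]. The near-optimality dimension counts good cells even when they lie behind a gate that DOO never passes, so it overestimates the work of DOO on our problems. Theorem 2 shows that the bound for DOO can be restricted to reachable cells (Lemma 1), while the bound for an uninformed algorithm cannot.

## 4 When the function is globally smooth

The locks above rely on cells whose center is much worse than their best point. We now limit this difference.

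**Assumption 5** (Global smoothness). *We have $|f(x)-f(y)|\le\ell(x,y)$ for all $x,y$.*

Let $\mathcal G(A,d_0,C)$ be the set of problems in $\mathcal F(A,d_0,C)$ that satisfy Assumption 5.

### 4.1 Analysis of SOO

We use SOO [Mun11] with a constant depth limit $h_{\max}$. It proceeds in sweeps over $h=0,\dots,h_{\max}$. At each depth it expands the best leaf, unless a node with a larger value has already been expanded in the current sweep. It stops if no leaf of depth at most $h_{\max}$ remains.

**Theorem 3.** *Consider any partition and any problem satisfying Assumption 5, and let $A>4$ and $N\ge1$. After at most $KN(h_{\max}+1)$ expansions, the loss of SOO is at most $\max\{\rho_N(A),\delta(h_{\max}+1)\}$. It is at most $\rho_N(A)$ if $h_{\max}\ge N-1$.*

*Proof.* Let $S_h$ be the set of nodes of depth $h$ whose cell contains a point with $\Delta\le2\delta(h)$. These sets are nonempty, and the parent of a node of $S_{h+1}$ is in $S_h$. Let $H$ be the least depth such that $S=S_0\cup\dots\cup S_H$ has at least $N$ nodes. Then $H\le N-1$ and $|S|\le1+K(N-1)\le KN$.

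Run DOO with $\sigma(h)=A\delta(h)$ for $h\le H$ and $\sigma(h)=\delta(h)$ for $h>H$. By Assumption 5, a node of $S$ of depth $h$ has b-value at least $f^*+(A-3)\delta(h)>f^*+\delta(H+1)$. Nodes deeper than $H$ have b-value at most $f^*+\delta(H+1)$. Before each of the first $N$ expansions, some node of $S$ is a leaf. So all these expansions are at depth at most $H$. Hence there is a node $u$, of depth $h_u\le H+1$, whose center has $\Delta\le\rho_N(A)$.

Let $\varepsilon$ be the claimed bound. If $\delta(h_u)>\varepsilon$, put $v=u$. Otherwise let $v$ be the node containing $x^*$ at the first depth where $\delta\le\varepsilon$. In both cases, the center of $v$ has $\Delta\le\varepsilon$, and $v$ has depth at most $\min(H,h_{\max})+1$. Moreover, the center of a proper ancestor of $v$ of depth $k$ has $\Delta\le2\delta(k)$. When $v=u$, this follows from Assumption 5 and $\varepsilon<\delta(k)$.

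Suppose $v$ is not in the tree of SOO at the start of a sweep. Then a proper ancestor of $v$, of some depth $k$, is a leaf. The sweep expands a node of depth $k'\le k$ whose value is at least that of this leaf. Its center has $\Delta\le2\delta(k)\le2\delta(k')$, so the node is in $S$. This can happen at most $|S|$ times. So $v$ is evaluated within $KN$ sweeps, each of at most $h_{\max}+1$ expansions. □

**Corollary 1.** *Let $A>4$, and give SOO a budget of $n>K^2$ evaluations.*

- *With $h_{\max}=N-1$, where $N=\lfloor\sqrt{n-1}/K\rfloor$, the loss on $\mathcal G(A,0,C)$ is at most $Ce^{-N/C}$.*
- *With $h_{\max}=\lceil\log^2n\rceil$, the loss on $\mathcal G(A,d_0,C)$, $d_0>0$, is $O\big((n/\log^2n)^{-1/d_0}\big)$.*

*Proof.* Apply Theorem 3, noting that $t$ expansions cost $Kt+1$ evaluations. □

### 4.2 A matching lower bound

**Theorem 4.** *Consider the dyadic case with $\gamma=1/2$, and let $A\ge1$. There is $C$ such that, for every algorithm and every $n$, some problem in $\mathcal G(A,0,C)$ has $\mathbb E\,r_n\ge e^{-C\sqrt n}$. The function is 7-Lipschitz and $\ell$ is a radial metric.*

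*Proof.* Let $q\ge2$ be a power of two and $m=q^D$. For each $k$ with $m<k\le2m$, cut $[2^{-k},2^{1-k}]^D$ into $m$ equal cubes. This gives $m^2$ disjoint open cubes. For such a cube $P$, with center $z$ and index $k$, define

$$q\,f(x)=-\|x\|+\big(3\cdot2^{-k}-6q\|x-z\|\big)_+,\qquad q\,\omega(r)=r+\min(6qr,\,3\cdot2^{-k}),$$

and $\delta(h)=\omega(2^{-h-1})\le4\cdot2^{-h}$.

The function $\omega$ is concave and strictly increasing, and it is a modulus of continuity of $f$. So $\ell$ is a metric and Assumptions 1–5 hold, with $\nu=1/2$. The maximizer is $z$, and

$$\Delta(x)\ge5\|x-z\|\ \text{ in }P,\qquad q\,\Delta(x)\ge2^{-k}+\|x\|\ \text{ outside }P.$$

We count the centers $x$ of depth $h$ with $\Delta(x)\le A\delta(h)$. Those in $P$ are within $A2^{-h}$ of $z$, so there are at most $(2A+1)^D$ of them. Those outside $P$ satisfy $\|x\|\le A(2^{-h}+3\cdot2^{-k})$, so there are at most $(5A)^D\max(1,2^{h-k})^D$ of them, and there are none if $2^{h-k}>4Aq$.

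The total is $O(1)$ per depth, plus $O(q^D)=O(m)$ further nodes, all deeper than $k>m$. So $O(h)$ reachable nodes have depth less than $h$, with a constant that depends only on $A$ and $D$. Lemma 1 applies with $d_0=0$.

Outside $P$ we have $f(x)=-\|x\|/q$ and $\Delta\ge2^{-2m}/q\ge2^{-3m}$. Take the least $q$ with $m^2\ge2(n+1)$, so that $m\le2^D\sqrt{2n+2}$. For uniform $P$, Lemma 2 gives an expected loss of at least $2^{-3m-1}$. □

For $A>4$ and $C$ large, the minimax loss on $\mathcal G(A,0,C)$ is thus $e^{-\Theta(\sqrt n)}$, and the quadratic cost in Theorem 3 has the optimal order.

### 4.3 Comparison with the SequOOL algorithm

The cubes $P$ are dyadic cells with depths in $(m,3m]$. A tree search evaluates a point inside one of them only after expanding its parent. Suppose a deterministic search expands at most $n_h$ nodes at depth $h$, and that

$$K\sum_{m\le h<3m}n_h<m^2.$$

Then its run on $-\|x\|/q$ misses some cube, and its worst-case loss on $\mathcal G(A,0,C)$ is at least $2^{-3m}$.

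For SequOOL, $n_h\le n/(h\log n)$, so this happens with $m=O(\sqrt{n/\log n})$. For the two variants in [FGV20], with $n_h\le2\sqrt{n/h}$ and $n_h\le n/(h\log^2(n/h))$, it happens with $m=O(n^{1/3})$ and $m=O(\sqrt n/\log n)$ respectively. For $A>4$, all three are therefore slower than SOO on this class.

This is consistent with their published bounds. Those depend on the largest number of near-optimal cells at one depth, which is of order $m$ here. The cost of DOO depends on the average over depths, which is bounded.

## 5 Conclusions

We compared uninformed algorithms with the actual loss of a DOO that knows the diameters up to a factor $A$. On the dyadic partition, under local smoothness, the missing knowledge adds $d_A$ to the dimension in the rate, up to the dimension of the grid. Under global smoothness and for $A>4$, it squares the number of evaluations in the worst case, and SOO is optimal.

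Theorems 1 and 2 identify the exponent only, since the constant $C$ of our hard class grows as $d$ approaches $d^*$. Open questions include (i) the exact exponent for radial semi-metrics when $A>1$ and $d^*>d_{\rm rad}$, (ii) the price under global smoothness for $1\le A\le4$, and (iii) the same comparison with noisy evaluations.
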